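# Universal reinforcement learning dynamics from a single pair of confused states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $Q$-learning agent that observes the true state of a finite environment converges to the optimal action values. Under partial observability, multistability and limit cycles are known to occur, but it has been unclear what else can happen and how much uncertainty it takes. We consider one memoryless agent with a Boltzmann policy who observes all states perfectly except two. These two are either merged or mistaken for each other with an arbitrarily small positive probability. Fix this probability, a discount factor in $(0,1)$, a positive intensity of choice, and any smooth flow on a closed $d$-dimensional manifold. We construct an environment with $2d+5$ states in which the small-learning-rate limit of $Q$-learning has a locally attracting invariant manifold carrying this flow, up to an arbitrarily small perturbation and a rescaling of time. The average reward along the manifold can be prescribed, to any accuracy, between the worst and the best that the environment allows. The sampled algorithm, started from zero with sufficiently small decreasing learning rates, follows these dynamics with probability arbitrarily close to one. In particular, seven states suffice for endless swings between nearly best and nearly worst behavior, and eleven for structurally stable chaos. The continuous-time limit of the deterministic dynamics of Barfuss and Mann is universal in the same sense, with $4d+6$ states. The environments have many actions and a rare, large reward.

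## 1 Introduction

Every sensor occasionally takes one situation for another. A simple learner has no way of noticing. It files each experience under what it thinks it saw, acts on these records, and thereby changes which experiences are misfiled next. How complicated can the resulting learning process become?

For temporal-difference $Q$-learning the error-free case is settled. If the agent observes the true state, keeps exploring and lowers its learning rate suitably, its estimates converge to the optimal values [1]. Convergence survives partial observability as long as the agent's behavior is held fixed [2, 3], and structural conditions are known under which a variant of the algorithm then finds an optimal memoryless policy [4].

An agent that acts on what it has learned is harder to understand. Fixed points exist if its policy depends continuously on its estimates [5], but they need not attract. With $\epsilon$-greedy choice and approximate values, there are examples of oscillation and of convergence to the worst policy [6, 7]. Barfuss and Mann [8] derived deterministic learning dynamics for partially observant agents with Boltzmann policies. In numerical experiments they found limit cycles, multistability and critical slowing down, and they left a general account of such effects open. Recently, Satpathy [9] proved that attracting cycles occur for a closely related learning rule that pools state-action pairs. Periodic orbits are the most complex behavior that we know to have been established for a single $Q$-learner of this kind at small learning rates.

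Richer behavior is usually attributed to *strategic* uncertainty. Learning in simple games can be chaotic [10], and replicator dynamics in matrix games can approximate arbitrary dynamical systems [11], in the spirit of Smale's theorem on competing species [12]. Those constructions have many interactions that can be designed freely.

In this work we show that *state* uncertainty about a single pair of states is equally expressive. There is one agent, its values are stored in a table, and every other state is observed without error. For every positive noise level, every discount factor in $(0,1)$ and every positive intensity of choice, such environments realize a dense set of all smooth flows on closed manifolds as local attractors of the mean learning dynamics. The learning curve can be prescribed along with the flow. The number of states depends only on the dimension of the flow, while the number of actions and the size of the rewards depend also on the accuracy required. If the two states are made distinguishable, the same agent learns a nearly optimal policy in the same environment.

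The difficulty is that one confused pair gives the environment control over a single number, namely the relative frequency of the two states. Everything else in $Q$-learning contracts. We use the agent's own value estimates along a corridor as a memory of this number, and its Boltzmann policy to compute the number's next value. That a contracting system becomes universal under suitable feedback is an idea from reservoir computing [13, 14, 15]. That one scalar signal can encode a whole flow is due to Takens [16]. Our contribution is to show that the standard learning rule supplies the memory, the computation and the feedback by itself, and that the resulting loop can be made stable.

## 2 Background

### 2.1 Partially observable environments

**Definition.** We use the single-agent case of the model in Ref. [8]. An environment has finitely many states $s$, actions $a$ and observations $o$, with transition probabilities $T(s,a,s')$, real rewards $R(s,a)$ and observation probabilities $O(s,o)$. The set of available actions may depend on the observation. We require the state process to be irreducible whenever all available actions have positive probability.

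**Confused pairs.** A *confusion* is a pair $(p,q)$ of probability vectors on a finite set $\Omega$ with $p_o>0$ for all $o\in\Omega$. An environment has a *single confused pair* if two states $s_0,s_1$ emit observations in $\Omega$ according to $p$ and $q$, while every other state emits its own label. The two main examples are:

- *Hidden states.* The set $\Omega$ has one element.
- *Observational noise.* Here $p=(1-\nu,\nu)$ and $q=(\nu,1-\nu)$, for any $\nu\in(0,1)$.

In all our environments the two confused states offer only one action. The agent is therefore never uncertain about the state when it has a choice to make.

**Policies.** The agent keeps a table $Q(o,a)$ and follows the Boltzmann policy
$$X(o,a)=\frac{e^{\beta Q(o,a)}}{\sum_b e^{\beta Q(o,b)}}$$
with intensity of choice $\beta$. Let $\bar P(s)$ be the stationary state distribution under $X$, and let $\bar P(o)=\sum_s\bar P(s)O(s,o)$. Bayes' rule gives the beliefs $\bar B(o,s)=\bar P(s)O(s,o)/\bar P(o)$. The rewards and transitions that the agent experiences are
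$$\bar R(o,a)=\sum_s\bar B(o,s)R(s,a),\qquad \bar T(o,a,o')=\sum_{s,s'}\bar B(o,s)T(s,a,s')O(s',o').$$
Barred quantities depend on the policy.

**Scores.** Let $J$ be the long-run average reward of a policy. Let $J_{\min}$ and $J_{\max}$ be its extreme values over all stationary policies of a fully observant agent. The *score* of a policy, or of a table, is $(J-J_{\min})/(J_{\max}-J_{\min})$.

### 2.2 Temporal-difference reinforcement learning

**Algorithm.** With discount factor $\gamma$ and learning rates $\alpha_t$, $Q$-learning changes one entry per step:
$$Q_{t+1}(o_t,a_t)=Q_t(o_t,a_t)+\alpha_t\Big[(1-\gamma)R(s_t,a_t)+\gamma\max_bQ_t(o_{t+1},b)-Q_t(o_t,a_t)\Big].\tag{1}$$

**Online flow.** The small-learning-rate limit of Eq. (1) is
$$\dot Q(o,a)=\bar P(o)X(o,a)\Big[(1-\gamma)\bar R(o,a)+\gamma\sum_{o'}\bar T(o,a,o')\max_bQ(o',b)-Q(o,a)\Big].\tag{2}$$

This flow converges to a unique rest point if observation is perfect or if $\beta=0$. In both cases $\bar R$ and $\bar T$ do not depend on $Q$, so the first two terms in the bracket form a $\gamma$-contraction in the maximum norm. The rates $\bar PX$ are bounded below on bounded sets, and so the distance to the fixed point decays exponentially.

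The flow also converges if $\gamma=0$ and the confused states offer no choice. The entries of the perfectly observed states then tend to their rewards, so the policy converges, and the remaining entries follow. Thus confusion, $\beta>0$ and $\gamma>0$ are each needed for our results on Eq. (2).

**Batch flow.** The dynamics of Barfuss and Mann [8] update all entries at the same rate. They bootstrap from $\bar Q$, the action values of the current policy $X$ in the experienced model $(\bar R,\bar T)$. Their continuous-time limit is
$$\dot Q(o,a)=(1-\gamma)\bar R(o,a)+\gamma\sum_{o'}\bar T(o,a,o')\max_b\bar Q(o',b)-Q(o,a).\tag{3}$$
As in Ref. [8], we regard this as a flow on policies. Its coordinates are the differences between entries at the same observation.

### 2.3 Attracting manifolds

Fix an integer $r\ge1$. Let $\psi_t$ be the flow of a locally Lipschitz vector field. Let $\mathcal N$ be a compact invariant $C^{r+1}$ submanifold without boundary, near which the field is smooth. We call $\mathcal N$ *normally attracting* if there are constants $C$ and $\rho_\perp>(r+1)\rho_\parallel\ge0$ such that, for all $t\geq 0$,

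- the map induced by $D\psi_t$ on the normal spaces of $\mathcal N$ has norm at most $Ce^{-\rho_\perp t}$, and
- $D\psi_{-t}$ has norm at most $Ce^{\rho_\parallel t}$ on the tangent spaces of $\mathcal N$.

Such a manifold is asymptotically stable. Its *basin* is the open set of points whose trajectories tend to it.

We say that $\mathcal N$ *persists* if all sufficiently small perturbations have normally attracting manifolds whose embeddings converge to that of $\mathcal N$ in $C^{r+1}$, and whose induced vector fields converge in $C^r$. We use three standard facts.

**(P1) Regular perturbations** [17; 18, Theorem 4.1]. The manifold persists under smooth perturbations that are $C^{r+1}$-small near $\mathcal N$. The rates change arbitrarily little. A fixed neighborhood of $\mathcal N$ lies in the basin of the perturbed manifold and contains no complete trajectory outside that manifold.

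**(P2) Decaying variables.** Suppose $\mathcal N$ is normally attracting inside the subspace $\{e=0\}$ of a smooth system with $\dot e=-e$, and $(r+1)\rho_\parallel<1$. Then it is normally attracting in the whole space, because the normal linearization is block triangular.

**(P3) Fast variables.** Consider
$$\dot x=F(x,z,\varepsilon),\qquad \varepsilon\dot z=E(x,z,\varepsilon),$$
with $F$ and $E$ locally Lipschitz up to $\varepsilon=0$. Assume the following.

- For each $x$, the equation $\dot z=E(x,z,0)$ has a rest point $\zeta(x)$, smooth in $x$. It is exponentially stable, uniformly for $x$ and the initial value of $z$ in compact sets.
- The *reduced system* $\dot x=F(x,\zeta(x),0)$ has a normally attracting manifold $\mathcal N$.
- $F$ and $E$ are smooth near $\{(x,\zeta(x),0):x\in\mathcal N\}$.

Then the graph of $\zeta$ over $\mathcal N$ persists for small $\varepsilon>0$. Moreover, if $x_0$ lies in the basin of $\mathcal N$ and $z_0$ is given, then $(x_0,z_0)$ lies in the new basin for small $\varepsilon$.

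To obtain this form, apply Fenichel's theorem [19, Theorem 9.1]. It gives a slow manifold that is $C^{r+1}$-close to the graph of $\zeta$, attracts at a rate of order $1/\varepsilon$, and contains all nearby complete trajectories. Now apply (P1) inside the slow manifold. For the basin, use Tikhonov's theorem [20], by which solutions on bounded time intervals follow first the fast equation and then the reduced one. It brings $(x_0,z_0)$ into a small fixed neighborhood of the graph over $\mathcal N$. It also shows that trajectories from this neighborhood stay nearby and return to it after a fixed time. Their limit sets therefore consist of nearby complete trajectories, and these lie in the perturbed manifold.

## 3 Derivation

Our main results are the following.

**Theorem 1.** *Fix $\gamma\in(0,1)$, $\beta>0$ and a confusion $(p,q)$. Let $v$ be a smooth vector field on a closed manifold $\mathcal M$ of dimension $d\ge1$. Let $f:\mathcal M\to[0,1]$ be continuous, and let $r\ge1$ and $\eta>0$.*

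*Then there is an environment with $2d+5$ states and a single confused pair, observed through $(p,q)$, with the following properties. There are a $C^{r+1}$ embedding $\Phi$ of $\mathcal M$ into the space of tables, a constant $\kappa>0$, and a vector field $\tilde v$ with $\|\tilde v-v\|_{C^r}<\eta$ such that, for the online flow (2):*

*(a) $\Phi$ maps the trajectories of $\kappa\tilde v$ to learning trajectories, and $\Phi(\mathcal M)$ is normally attracting. The corresponding map of $\mathcal M$ into policy space is also an embedding.*

*(b) For every $m\in\mathcal M$, the score of $\Phi(m)$ differs from $f(m)$ by less than $\eta$.*

*(c) If the two confused states are instead observed perfectly, every learning trajectory eventually has a score above $1-\eta$.*

*(d) The zero table lies in the basin of $\Phi(\mathcal M)$.*

*Statements (a)–(c) also hold for the batch flow (3), in an environment with $4d+6$ states and with $\Phi$ mapping into policy space.*

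**Theorem 2.** *In the environment that Theorem 1 provides for the online flow $\psi$, there is a constant $c_0>0$ with the following property. Run algorithm (1) from $Q_0=0$ and any initial state. Use deterministic nonincreasing learning rates $\alpha_t\in(0,1]$ with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\le c_0$, and write $A_t=\sum_{i<t}\alpha_i$. Then, with probability at least $1-\eta$, the distance from $Q_t$ to $\Phi(\mathcal M)$ tends to zero, and for every $S>0$*
$$\lim_{t\to\infty}\ \max_{t':\ 0\le A_{t'}-A_t\le S}\big\|Q_{t'}-\psi_{A_{t'}-A_t}(Q_t)\big\|=0.\tag{4}$$

In this section we realize $v$ by a cascade of leaky integrators with one scalar feedback, computed by a Boltzmann policy. Section 4 builds environments whose learning dynamics reduce to this cascade. Throughout, $n=2d+1$, $L$ denotes differentiation along $v$, and $\sigma(x)=1/(1+e^{-x})$ is applied coordinatewise.

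### 3.1 Signals

We first encode the flow in one scalar signal. The following lemma is Takens' derivative embedding theorem [16], and we include its short proof.

**Lemma 1.** *After an arbitrarily $C^r$-small change of $v$, there is a smooth $\omega:\mathcal M\to(0,1)$, uniformly as close to $f$ as desired, such that $\Theta=(\omega,L\omega,\dots,L^{n-1}\omega)$ embeds $\mathcal M$ in $\mathbb R^n$.*

*Proof.* Perturb $v$ so that it has finitely many zeros and its Jacobian $Dv$ at each zero has $d$ distinct eigenvalues. Choose a smooth $\omega$ near $f$, with values in $(0,1)$, that separates the zeros. We may also require that $d\omega,\,d\omega\,Dv,\dots,d\omega\,(Dv)^{d-1}$ are independent at each zero. At a zero we have $d(L^i\omega)=d\omega\,(Dv)^i$, so $\Theta$ is an immersion there. These properties survive small changes of $\omega$.

Let $\mathcal E$ be a finite-dimensional space of smooth functions whose derivatives up to order $n$ can be prescribed at any two distinct points. Polynomials of sufficiently high degree on an ambient Euclidean space provide such a space. We let $\omega$ vary by elements of $\mathcal E$. Near a point $m$ with $v(m)\neq0$, choose coordinates in which $L=\partial_1$.

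For $m'\ne m$, the vector $\Theta(m)-\Theta(m')$ then ranges over all of $\mathbb R^n$. So does $D\Theta(m)\xi=(\partial_\xi\partial_1^i\omega(m))_{i<n}$ for a unit tangent vector $\xi$, because these operators are nonzero and homogeneous of different orders.

The pairs $(m,m')$ and $(m,\xi)$ form manifolds of dimensions $2d$ and $2d-1$, both less than $n$. By parametric transversality, neither vector vanishes anywhere for almost every perturbation in $\mathcal E$. A small such perturbation makes $\Theta$ an injective immersion. $\square$

From now on, $v$ and $\omega$ are those of Lemma 1.

### 3.2 Feedback

Let $\phi$ be either $\phi(x)=\gamma x$ or $\phi(x)=\gamma\sigma(x)$. Both satisfy $0<\phi'\le\gamma$ and map positive numbers to positive numbers. Consider the cascade $\dot x=F(x,u)$ with scalar input $u$, given by
$$\dot x_1=u-x_1,\qquad \dot x_j=\phi(x_{j-1})-x_j\quad(2\le j\le n).\tag{5}$$
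For a fixed input it contracts:
$$\langle x-x',F(x,u)-F(x',u)\rangle\le-(1-\gamma)|x-x'|^2.\tag{6}$$

**Lemma 2.** *For every sufficiently small $\tau>0$ there are a smooth embedding $\Psi:\mathcal M\to(0,\infty)^n$ and a smooth function $G:[0,1]^n\to[0,1]$, with $G(0,\dots,0)=0$ and $G(1,\dots,1)=1$, such that the following holds. Under the feedback $u=G(\sigma(x))$, the map $\Psi$ sends trajectories of $\tau v$ to trajectories of (5), and $\Psi(\mathcal M)$ is normally attracting with $\rho_\perp=1-\gamma$. As $\tau\to0$, the function $G\circ\sigma\circ\Psi$ tends to $\omega$ uniformly.*

*Proof.* We solve the cascade backward. With $\phi^{(i)}$ denoting the $i$-fold iterate of $\phi$, put
$$\Psi_n=\phi^{(n-1)}(\omega),\qquad \Psi_{j-1}=\phi^{-1}(\Psi_j+\tau L\Psi_j),\qquad u_*=\Psi_1+\tau L\Psi_1.$$
At $\tau=0$ this gives $\Psi_j=\phi^{(j-1)}(\omega)$ and $u_*=\omega$. By compactness, for small $\tau$ the functions are well defined, $\Psi_j>0$, and $u_*$ takes values in $(0,1)$ and is close to $\omega$. By construction,
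$$\tau L\Psi=F(\Psi,u_*).\tag{7}$$

The signal $\omega$ is a smooth function of $\Psi_n$. For $j\geq 2$, Eq. (7) expresses $L\Psi_j$ through $\Psi_{j-1}$ and $\Psi_j$. By induction, $L^i\omega$ is a smooth function of $\Psi_{n-i},\dots,\Psi_n$ for each $i<n$. Hence the embedding $\Theta$ factors smoothly through $\Psi$, and $\Psi$ is an embedding.

On a tubular neighborhood of $\Psi(\mathcal M)$, let $\pi(x)$ be the nearest point of $\Psi(\mathcal M)$, and use the feedback $u=u_*(\Psi^{-1}(\pi(x)))$. By Eq. (7), the manifold is invariant and carries $\tau v$. The vector $x-\pi(x)$ is normal to the manifold, whereas $\frac{d}{dt}\pi(x)$ and $F(\pi(x),u)$ are tangent to it. Therefore, by Eq. (6),
$$\tfrac12\tfrac{d}{dt}|x-\pi(x)|^2=\langle x-\pi(x),F(x,u)-F(\pi(x),u)\rangle\le-(1-\gamma)|x-\pi(x)|^2.$$
This gives $\rho_\perp=1-\gamma$. The tangential rate $\rho_\parallel$ is at most $\tau$ times a constant that depends only on $v$. So the manifold is normally attracting for small $\tau$.

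Finally, express the feedback in the coordinates $\sigma(x)\in(0,1)^n$. Use a cutoff function to interpolate between it, near $\sigma(\Psi(\mathcal M))$, and the first coordinate function elsewhere on the cube. This defines $G$. $\square$

### 3.3 Policies

Next we let a Boltzmann policy compute the feedback. Take as actions the binary arrays $a\in\{0,1\}^{n\times K}$. Let $k_j(a)$ count the ones in row $j$, and define
$$w(a)=G\big(k(a)/K\big)\in[0,1],\qquad W=\sum_aX(a)\,w(a).$$
The all-zero array has $w=0$, and the all-one array has $w=1$.

Suppose that $X(a)\propto e^{\langle k(a),x\rangle}$. Then the bits of $a$ are independent, and those in row $j$ equal one with probability $\sigma(x_j)$. Hence
$$W=(B_KG)(\sigma(x)),\tag{8}$$
where $B_KG$ is the tensor-product Bernstein polynomial of $G$. For smooth $G$, these polynomials converge to $G$ uniformly on the cube, together with each of their partial derivatives [21].

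Pick any point $x^*\in\Psi(\mathcal M)$. By (P1), we can first fix $\tau$ small and then $K$ large so that the cascade (5) with $u=(B_KG)(\sigma(x))$ has a normally attracting manifold $\mathcal N\subset(0,\infty)^n$ with these properties:

- It is a copy of $\mathcal M$ and carries $\tau$ times a vector field that is as $C^r$-close to $v$ as desired.
- On it, $u$ is uniformly as close to $f$ as desired.
- Its rates satisfy $(r+1)\rho_\parallel<1$, and its basin contains $x^*$.

All of these data are now fixed. Below, $O(\cdot)$ terms may depend on them and on $(p,q)$. In differential equations, they denote smooth functions whose derivatives of each order obey the same bound on compact sets.

## 4 Environments

In Sections 4.1 and 4.2 we replace $\beta Q$ by $Q$ and $\beta(1-\gamma)R$ by $R$. This sets $\beta=1$ and removes the factor $1-\gamma$ in front of the rewards, without changing scores.

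### 4.1 Corridor task

**Environment description.** This environment proves Theorem 1 for the online flow. We take $\phi(x)=\gamma x$. The states are a home state $h$, a choice state $c$, a corridor $\ell_1,\dots,\ell_n$, and the confused pair, which consists of a *blank* $s_0$ and a *prize* $s_1$. These are $2d+5$ states. Only $c$ offers a choice, namely among the arrays of Section 3.3.

There are two small parameters, $\varepsilon$ and $\lambda$. All probability not listed in the table leads to $h$. We write $\ell_0=s_0$ and $x_0^*=0$.

| State | Next state (probability) | Reward |
|---|---|---|
| $h$ | $c$ ($\lambda$), $s_0$ ($\lambda$), $\ell_n$ ($\lambda\varepsilon$) | $0$ |
| $c$, action $a$ | $\ell_j$ ($\varepsilon^2k_j(a)/\gamma$) for $1\le j\le n$, $s_1$ ($\varepsilon^3w(a)$) | $\langle k(a),x^*\rangle$ |
| $\ell_j$, $1\le j\le n$ | $\ell_{j-1}$ ($1$) | $(\gamma x^*_{j-1}-x^*_j)/\varepsilon^2$ |
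| $s_0$ | $h$ ($1$) | $0$ |
| $s_1$ | $h$ ($1$) | $1/(\gamma\varepsilon^5)$ |

**Beliefs.** Between consecutive visits to $h$, the expected number of visits to another state $s$ is $\lambda N(s)$, where
$$N(c)=1,\qquad N(\ell_j)=\varepsilon+\frac{\varepsilon^2}{\gamma}\sum_{i\ge j}\sum_aX(a)k_i(a),\qquad N(s_0)=1+N(\ell_1),\qquad N(s_1)=\varepsilon^3W.$$
Hence $\bar P(s)=\lambda\bar P(h)N(s)$, with $\bar P(h)=1-O(\lambda)$. For $o\in\Omega$, put
$$N(o)=p_oN(s_0)+q_oN(s_1)=p_o+O(\varepsilon).$$
Bayes' rule gives
$$N(o)\bar R(o)=q_oN(s_1)R(s_1)=\frac{q_oW}{\gamma\varepsilon^2}.\tag{9}$$

Consequently, the reward that the agent expects on entering the blank, $\sum_op_o\bar R(o)$, equals $W/(\gamma\varepsilon^2)$ to leading order. This does not depend on the noise level. Because the prize is much rarer than the blank, essentially all prize income is credited to the blank.

**Results.** *The home state.* In the time variable $\lambda t$, Eq. (2) has the form required by (P3), with small parameter $\lambda$ and fast variable $Q(h)$. At $\lambda=0$ the fast equation is $\dot Q(h)=-(1-\gamma)Q(h)$. The reduced system is therefore Eq. (2) with $Q(h)=0$ and with $N$ in place of $\bar P$.

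We write this reduced system in the coordinates
$$x_j=x_j^*+\varepsilon^2Q(\ell_j),\qquad y_o=\varepsilon^2Q(o),\qquad \theta_a=Q(c,a).$$
Using Eq. (9) and the table, it reads exactly
$$\begin{aligned}
\dot\theta_a&=X(a)\Big[\langle k(a),x\rangle+\varepsilon\gamma\, w(a)\textstyle\sum_oq_oy_o-\theta_a\Big],\\
\dot y_o&=q_oW/\gamma-N(o)\,y_o,\\
\dot x_1&=N(\ell_1)\Big[\gamma\textstyle\sum_op_oy_o-x_1\Big],\\
\dot x_j&=N(\ell_j)\big[\gamma x_{j-1}-x_j\big]\qquad(2\le j\le n),
\end{aligned}\tag{10}$$
where $X(a)\propto e^{\theta_a}$. No maximum appears, because $c$ is entered only from $h$.

*The corridor.* We have $N(\ell_j)=\varepsilon(1+O(\varepsilon))$. After rescaling time by $\varepsilon$, system (10) therefore has the form required by (P3), with small parameter $\varepsilon$ and fast variables $(\theta,y)$. At $\varepsilon=0$ the fast equations are
$$\dot\theta_a=X(a)\big[\langle k(a),x\rangle-\theta_a\big],\qquad \dot y_o=q_oW/\gamma-p_oy_o.$$

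Each $\theta_a$ moves monotonically toward $\langle k(a),x\rangle$. So $\theta$ stays bounded, the rates $X(a)$ stay bounded below, and the convergence is exponential, uniformly on compact sets. Since $p_o>0$, the variable $y_o$ then converges exponentially to $q_oW/(\gamma p_o)$.

At this rest point $\gamma\sum_op_oy_o=W$, and $W$ is given by Eq. (8). The reduced system for $x$ is thus exactly the cascade (5) with feedback $u=(B_KG)(\sigma(x))$.

*Proof of (a) and (d).* By (P3), the manifold $\mathcal N$ persists in system (10) for small $\varepsilon$. The zero table corresponds to $(x,\theta,y)=(x^*,0,0)$, and so it lies in the basin. Fix such an $\varepsilon$.

On the resulting manifold, $\theta_a$ is close to $\langle k(a),x\rangle$ and all $x_j$ are positive. The all-one array is therefore the unique maximizer of $\theta$, and Eq. (2) is smooth nearby. A second application of (P3), now with small $\lambda$, gives the manifold $\Phi(\mathcal M)$ for Eq. (2), with the zero table in its basin. The time factor is $\kappa=\tau\varepsilon\lambda$.

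The map from $x$ to the policy with independent bits of means $\sigma(x_j)$ is an embedding. The policy on $\Phi(\mathcal M)$ is $C^1$-close to the restriction of this map to $\mathcal N$, so it is an embedding as well.

*Proof of (b).* Uniformly over all policies,
$$J=\lambda\bar P(h)\Big[\frac{W}{\gamma\varepsilon^2}+O(\varepsilon^{-1})\Big]=\frac{\lambda}{\gamma\varepsilon^2}\big[W+O(\varepsilon+\lambda)\big].$$
As the policy varies, $W$ ranges over $[0,1]$. Hence the score is $W+O(\varepsilon+\lambda)$. On $\Phi(\mathcal M)$, the value of $W$ is as close to $f$ as desired.

*Proof of (c).* Under perfect observation the flow converges to the optimal table $Q^*$, which is continuous in $\lambda$. At $\lambda=0$ we have $Q^*(s_1)=1/(\gamma\varepsilon^5)$ and $Q^*(\ell_j)=O(\varepsilon^{-2})$. Thus
$$Q^*(c,a)=w(a)/\varepsilon^2+O(1).$$
For small $\varepsilon$ and then small $\lambda$, the limiting policy concentrates on actions with $w(a)=1$, and its score exceeds $1-\eta$. $\square$

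### 4.2 Gated corridor task

**Environment description.** In the batch flow, a state with one action has no memory, because values are recomputed from the current policy. We therefore store the cascade in policies. The construction uses the fact that Boltzmann averaging can amplify differences in value [22].

Take $\phi(x)=\gamma\sigma(x)$. Let $D$ be a large integer, and put $\varepsilon=1/\ln D$. We add $n$ gates $g_1,\dots,g_n$, for a total of $4d+6$ states. Each gate has one action *open* and $D$ identical actions *shut*. Again $\ell_0=s_0$, and all probability not listed leads to $h$.

| State | Next state (probability) | Reward |
|---|---|---|
| $h$ | $c$ ($\varepsilon$), $s_0$ ($\varepsilon$), $\ell_n$ ($\varepsilon^2$) | $0$ |
| $c$, action $a$ | $\ell_{j-1}$ ($\varepsilon k_j(a)/\gamma$) for $1\le j\le n$, $s_1$ ($\varepsilon^2w(a)$) | $0$ |
| $\ell_j$, $1\le j\le n$ | $g_j$ ($1$) | $0$ |
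| $g_j$, open | $\ell_{j-1}$ ($\varepsilon/\gamma$) | $1/\varepsilon$ |
| $g_j$, shut | $h$ ($1$) | $0$ |
| $s_0$ | $h$ ($1$) | $0$ |
| $s_1$ | $h$ ($1$) | $1/\varepsilon^3$ |

**Results.** Under Eq. (3), the difference between two shut entries of a gate decays exactly at rate one. By (P2), we may restrict attention to the subspace on which these differences vanish. Its dimension does not depend on $D$, and it has the coordinates
$$x_j=Q(g_j,\text{open})-Q(g_j,\text{shut})-\ln D,\qquad e_a=Q(c,a)-Q(c,0)-\langle k(a),x\rangle,$$
where $0$ is the all-zero array and $a\neq0$. Gate $j$ is opened with probability $\sigma(x_j)$.

Relative to $c$, the blank is visited with frequency $1+O(\varepsilon)$ and the prize with frequency $\varepsilon^2W$. Each $\ell_j$ and $g_j$ with $j\geq1$ is visited with frequency $O(\varepsilon)$. As in Eq. (9), it follows that
$$\varepsilon\bar R(o)=q_oW/p_o+O(\varepsilon)\qquad(o\in\Omega).$$

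Let $\hat V$ be $\varepsilon$ times the value of the current policy in the experienced model, and set $\hat V(\ell_0)=\sum_op_o\hat V(o)$. The vector $\hat V$ solves a linear Bellman equation with discount factor $\gamma<1$. Its coefficients are smooth in the policy and in $\varepsilon$, including at $\varepsilon=0$. Solving it there gives
$$\hat V(h)=O(\varepsilon),\qquad \hat V(\ell_0)=W+O(\varepsilon),\qquad \hat V(\ell_j)=\gamma\sigma(x_j)+O(\varepsilon)\quad(j\ge1).$$

Every successor of $c$ or of a gate has only one action, so the maxima in Eq. (3) are trivial. Writing $I_j=\hat V(\ell_{j-1})-\hat V(h)$, Eq. (3) gives
$$\dot x_j=I_j-x_j,\qquad \tfrac{d}{dt}\big[Q(c,a)-Q(c,0)\big]=\langle k(a),I\rangle+O(\varepsilon)-\big[Q(c,a)-Q(c,0)\big].$$
Therefore
$$\dot x_1=W-x_1+O(\varepsilon),\qquad \dot x_j=\gamma\sigma(x_{j-1})-x_j+O(\varepsilon),\qquad \dot e=-e+O(\varepsilon).$$

At $\varepsilon=0$ and $e=0$, Eq. (8) applies, and this system is the cascade of Section 3.3. By (P2) and then (P1), the manifold $\mathcal N$ persists for large $D$. This proves (a), with $\kappa=\tau$.

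The visiting frequencies give $J=W+O(\varepsilon)$ uniformly over all policies, which proves (b).

Under perfect observation, $Q(c,a)-Q(c,0)$ relaxes toward a target equal to $\gamma w(a)/\varepsilon+O(1)$, uniformly in the policy. For small $\varepsilon$, every trajectory therefore eventually concentrates on actions with $w(a)=1$. This proves (c) and completes the proof of Theorem 1. $\square$

For the batch flow, the number of states must grow linearly in $d$ as long as the confused states offer no choice. With $Z$ states, the targets in Eq. (3) at the perfectly observed states are affine functions of $Z$ continuation values. They thus lie in a fixed affine space of dimension at most $Z$. The distance to this space decays like $e^{-t}$, so it contains every compact invariant set, and $d\le Z$.

### 4.3 Sampled learning

We now prove Theorem 2, returning to the original units. The argument follows standard stochastic approximation theory [23, 24].

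**Noise.** Let $\bar F$ denote the right-hand side of Eq. (2). Both the algorithm and the flow preserve the cube $\|Q\|_\infty\le\max|R|$, on which $\bar F$ is Lipschitz. For a frozen table, $\xi_t=(s_t,o_t)$ is an irreducible Markov chain whose transition matrix $P_Q$ is smooth in $Q$.

Let $H(Q,\xi)$ be the conditional mean of $(Q_{t+1}-Q_t)/\alpha_t$, given $Q_t=Q$ and $\xi_t=\xi$. It is Lipschitz in $Q$, and its stationary average is $\bar F(Q)$. The Poisson equation $Y-P_QY=H-\bar F$ therefore has a solution $Y(Q,\xi)$ that is bounded and Lipschitz on the cube. We obtain
$$Q_{t+1}-Q_t=\alpha_t\big[\bar F(Q_t)+M_{t+1}+Y(Q_t,\xi_t)-Y(Q_t,\xi_{t+1})\big],$$
where the $M_t$ are bounded martingale differences. Summation by parts, using that $\alpha_t$ is nonincreasing, gives
$$\Delta_t:=\sup_{t'>t}\Big\|Q_{t'}-Q_t-\sum_{i=t}^{t'-1}\alpha_i\bar F(Q_i)\Big\|\le\sup_{t'>t}\Big\|\sum_{i=t}^{t'-1}\alpha_iM_{i+1}\Big\|+C\Big(\alpha_t+\sum_{i\ge t}\alpha_i^2\Big).$$

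The martingale has second moments at most $Cc_0$. Hence $\Delta_t\to0$ almost surely. By Doob's inequality, $\sup_t(\Delta_t+\alpha_t)$ is below any given positive bound with probability at least $1-\eta$, provided $c_0$ is small enough.

**Results.** Gronwall's inequality yields
$$\big\|Q_{t'}-\psi_{A_{t'}-A_t}(Q_t)\big\|\le C_S(\Delta_t+\alpha_t)\qquad\text{whenever }0\le A_{t'}-A_t\le S.\tag{11}$$
This proves Eq. (4).

Choose compact neighborhoods $U'$ and $U$ of $\Phi(\mathcal M)$ inside its basin, with $U'$ in the interior of $U$. By Theorem 1(d), there is an $S_0>0$ such that $\psi_s(U\cup\{0\})\subset U'$ for all $s\ge S_0$. Choose $c_0$ so that, with probability at least $1-\eta$, the right-hand side of Eq. (11) for $S=S_0+1$ is always less than the distance from $U'$ to the complement of $U$.

On this event, induction gives times $t_1<t_2<\cdots$ with $Q_{t_i}\in U$ and $S_0\le A_{t_{i+1}}-A_{t_i}\le S_0+1$.

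Now fix any $S_1$. Every sufficiently late time $t$ satisfies $S_1\le A_t-A_{t_i}\le S_1+S_0+1$ for some $i$. By Eq. (4), the distance from $Q_t$ to $\bigcup_{s\ge S_1}\psi_s(U)$ tends to zero. These sets shrink to $\Phi(\mathcal M)$ as $S_1\to\infty$. $\square$

### 4.4 Cycles, multistability and chaos

Any behavior of a flow that survives small perturbations now carries over to learning.

**Corollary.** *Fix $\gamma\in(0,1)$, $\beta>0$, a confusion and $\eta>0$. Each of the following occurs for the online flow in some environment with a single confused pair.*

1. *With seven states, there is an attracting cycle along which the score rises above $1-\eta$ and falls below $\eta$. Under the conditions of Theorem 2, the sampled algorithm does both infinitely often with probability at least $1-\eta$.*
2. *With seven states, there are as many asymptotically stable rest points as desired, with scores within $\eta$ of any prescribed finite list in $[0,1]$.*
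3. *With eleven states, there is a three-dimensional attractor that carries a transitive Anosov flow, and so has positive topological entropy. Under the conditions of Theorem 2, the sampled algorithm approaches it with probability at least $1-\eta$, and its policy then does not converge.*
4. *With $2d+5$ states, there is an attractor that is orbit equivalent to any given hyperbolic attractor of a smooth flow on $\mathbb R^d$.*

*Proof.* We apply Theorems 1 and 2 with a sufficiently small error tolerance.

For 1, take the rotation of the circle and $f(m)=(1+\cos m)/2$. For 2, take a vector field on the circle with the required number of hyperbolic sinks, and prescribe $f$ at these sinks.

For 3, take the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. Every $C^1$-close flow is Anosov and orbit equivalent to it [25]. Such a flow has no rest points, so Eq. (4) and the embedding into policy space exclude convergence of the policy.

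For 4, cut off the vector field outside a large ball and regard it as a field on the $d$-sphere. Hyperbolic attractors persist under $C^1$-small perturbations [25].

In 2 and 4, an attractor within the attracting manifold $\Phi(\mathcal M)$ is an attractor of the whole flow. $\square$

By (P1), these attractors also survive small changes of the rewards, the nonzero transition probabilities, the confusion $(p,q)$, $\gamma$ and $\beta$.

## 5 Discussion

We have determined how complex the mean dynamics of a memoryless Boltzmann $Q$-learner can become under state uncertainty. With perfect observation, every environment leads to a single globally attracting rest point. With one confused pair, suitable environments realize a dense set of all smooth flows on closed manifolds, with any learning curve. Limit cycles and multistability, as reported in Refs. [8, 9], are the one-dimensional cases.

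The result has limits. The environment is chosen after the noise level and the target flow, so nothing is claimed about a fixed environment as its noise vanishes. The choice state has many actions, the prize is rare and large, and the emulated flow is slow. Only the product of $\beta$ and the reward scale matters, so confining rewards to $[-1,1]$ requires a large $\beta$. Finally, attraction is local. It cannot be global when $v$ has no zeros, because the learning dynamics always have a rest point [5].

**Potential applications.** A bound on the error probability of a sensor does not by itself ensure that $Q$-learning converges or performs well, even with seven states. Equation (9) shows why: small errors at a frequent state can swamp all evidence about a rare one. Guarantees for safety-critical learners therefore need further control, for example over visiting frequencies or the scale of rewards. Likewise, irregular learning curves are not evidence of strategic interaction or of complex cognition. One agent with a lookup table in a stationary environment can produce them.

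**Future directions.** It remains open how many actions a given behavior requires, and how common chaos is in environments that were not designed for it. In the corridor task, remembering the previous observation resolves the confusion. It would be interesting to know whether a single confused pair remains universal for agents with histories of any fixed length.
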